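\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tL}{\tilde L}

\title{Order Selection in Vector Autoregression When the Mean Changes\\ at Up to Half of the Time Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of a vector autoregression (VAR) is usually chosen by penalizing an estimate of the prediction loss. Hellstern and Shojaie prove that their mean square information criterion (MIC) is consistent when the mean is constant. We extend this theorem to series of length $n$ whose mean changes $s$ times, by arbitrary amounts and at arbitrary times. A single change already makes AIC, BIC, HQ and the self-tuned MIC inconsistent, so we estimate the loss in a new way. For Gaussian errors and a maximal order of at least four, the order can be selected consistently if and only if $(n-2s)/\sqrt{n/\log n}\to\infty$. For errors of unknown distribution, in dimension at least two, this is possible if and only if $s=o(n)$. We also find the smallest detectable drop in the loss, up to constants. In dimension at least two it is $(1+s)/n$ for uncorrelated errors and $1/n+s^2/n^2$ for i.i.d.\ errors. For Gaussian errors, with $s/n$ bounded away from $1/2$ from below, the term $s^2/n^2$ shrinks by the factor $\log^2(e+s/\sqrt n)$.
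\end{abstract}

\section{Introduction}\label{sec:intro}

A vector autoregression cannot be fitted until its lag order has been chosen. The classical tools are AIC \citep{akaike}, BIC \citep{schwarz} and the HQ criterion \citep{hq}. Their theory covers arbitrary characteristic roots and deterministic terms of known form \citep{nielsen}. \citet{hs} proposed the mean square information criterion (MIC), which uses the fact that the expected squared error stops decreasing at the true order. For a stable process with constant mean, they show that the sample loss is consistent, and hence that a suitable linear penalty recovers the order. They also report an experiment in which the mean switches between two regimes and only MIC stays accurate. Their theorem does not cover that experiment. We ask how many changes of the mean a consistency theorem for the order can allow.

One approach is to estimate the change points together with the autoregression \citep{davis,cho}. This requires segments long enough, and jumps large enough, to be located. Another is to work with differences of the data. \citet{hall} do so for smooth trends, \citet{munk} for step functions with $m$-dependent errors, and \citet{chakar} for an AR(1) process with a fixed number of changes. Closest to our setting, \citet{gallagher} estimate autoregressive coefficients consistently from first differences when there are $o(n)$ changes of bounded size. We are not aware of earlier consistency results that allow a positive fraction of arbitrary changes, or of lower bounds for order selection under a changing mean.

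More is known for independent Gaussian observations of which $s$ have shifted means. Their variance can be read from the empirical characteristic function at a high frequency \citep{caijin}, and the optimal rate is $n^{-1/2}+s/\{n\log(e+s/\sqrt n)\}$ \citep{comminges,kotekal}. \citet{kotekal} also show that the common location can be estimated consistently exactly when $n-2s\gg\sqrt n$. We use this Fourier method, and our Gaussian rate away from $s=n/2$ is the time series counterpart of the variance rate. Near $s=n/2$ a further idea is needed. An autocovariance involves two time points, and almost every pair of time points may be affected by a change.

We construct versions of MIC that stay consistent for as many changes as any method can tolerate. For Gaussian errors the exact condition is $n-2s\gg\sqrt{n/\log n}$. The average segment may thus contain barely more than two observations, and no change point is ever located. For errors of unknown distribution the exact condition is $s=o(n)$. Corollary~\ref{cor:iff} states both results precisely.

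Section~\ref{sec:idea} explains the idea for a single series. Section~\ref{sec:multi} states the consistency results, and Section~\ref{sec:est} defines the estimators and compares them with existing criteria. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} lists what remains open. Assumptions and proofs are in the appendices.

\textit{Notation:} The dimension $k$, the maximal order $P=p_{\max}\ge1$ and the constant $K$ of Appendix~\ref{app:assumptions} are fixed. Positive constants $c,C$ may depend on them, and on $\eta$ where it appears. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\Delta y_t=y_t-y_{t-1}$. We put $H=(k+1)P$. The symbol $\avg$ denotes the average over the $N=n-H-1$ times $t=H+2,\dots,n$.

\section{The idea}\label{sec:idea}

Suppose that we observe $y_t=\mu_t+Z_t$, where $Z_t$ is a univariate autoregression. A change in $\mu_t$ shifts all later observations, but it affects only one increment $\Delta y_t$. Moreover, the covariances $D_h=\E(\Delta Z_t\Delta Z_{t-h})$ determine the model. For example, the coefficient of an AR(1) process equals $1+2D_1/D_0$. We can therefore estimate the loss at every order once we can estimate the $D_h$.

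Among the $N$ pairs $(\Delta y_t,\Delta y_{t-h})$, let $\pi_0$ be the fraction in which neither entry is affected by a change. Let $\pi_2$ be the fraction in which both are. Each entry is affected at most $s$ times, so
\begin{equation}\label{eq:count}
\pi_0-\pi_2\ge1-2s/N .
\end{equation}
When $s=o(n)$, nearly all pairs are unaffected, and it is enough to limit the influence of the others. When the errors are Gaussian, any fixed positive $\pi_0$ is enough, because the unaffected pairs can be seen in the characteristic function at frequencies of order $\sqrt{\log n}$.

As $s/n\to1/2$, the unaffected pairs may become invisible at these frequencies. To hide them, however, about $\sqrt{\log n}$ times as many other pairs must lie near the origin. By \eqref{eq:count}, most of those pairs have only one affected entry, and such pairs reveal $D_h$ through their signs. The resulting signal has size $\pi_0\sqrt{\log n}$, against noise of size $n^{-1/2}$. This is the source of the condition $n-2s\gg\sqrt{n/\log n}$.

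At $s=n/2$, every second increment can be lost. Write $x=\cos\omega$ and consider the spectral densities
\begin{equation}\label{eq:alias}
f_0(\omega)=\frac1{1-x+x^2},\qquad f_1(\omega)=\frac1{(1+x+x^2)(1+2x^2)} ,
\end{equation}
normalized so that white noise of unit variance has density $1$. By the Fej\'er--Riesz factorization, they belong to stable autoregressions of orders $2$ and $4$. The spectral densities of the increments differ by
\[
2(1-x)(f_0-f_1)=\frac{4x(1-x^4)}{(1+x^2+x^4)(1+2x^2)} .
\]
This function changes sign under $\omega\mapsto\omega+\pi$. The two processes therefore have the same $D_h$ for every even $h$, although their orders differ.

\section{Consistency in the multivariate case}\label{sec:multi}

We observe $y_1,\dots,y_n\in\R^k$, where
\[
y_t=\mu_t+Z_t,\qquad Z_t=\sum_{i=1}^{P}A_iZ_{t-i}+\epsilon_t,\qquad \E(\epsilon_t\epsilon_t^T)=\Sigma .
\]
The order $p_0$ is the largest $i$ with $A_i\ne0$, or $0$ if there is none. The mean is an unknown nonrandom element of
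\[
\cM_s=\bigl\{\mu:\ \mu_t\ne\mu_{t-1}\text{ for at most $s$ values of }t\in\{2,\dots,n\}\bigr\}.
\]
All bounds are uniform over $\cM_s$, so they also cover random means independent of $Z$. We consider three classes of errors with bounded fourth moments, defined in Assumption~\ref{asm:errors}:
\begin{itemize}
\item[(U)] uncorrelated errors for which the sample autocovariances of $Z$ converge at rate $n^{-1/2}$;
\item[(I)] i.i.d.\ errors of unknown distribution;
\item[(G)] i.i.d.\ Gaussian errors.
\end{itemize}

Write $A=[A_1\ \cdots\ A_P]$, $\theta=(A,\Sigma)$ and $D_h(\theta)=\E(\Delta Z_t\Delta Z_{t-h}^T)$. The parameter ranges over the compact set $\Theta=\mathcal A\times\mathcal S$ of stable models in Assumption~\ref{asm:stable}. Following \citet{hs}, define the loss and the margin by
\[
L_\theta(p)=\min_{B_1,\dots,B_p}\E\Bigl\|Z_t-\sum_{i=1}^pB_iZ_{t-i}\Bigr\|^2,\qquad
M=\min_{0\le p<p_0}\frac{L_\theta(p)-L_\theta(p_0)}{p_0-p},
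\]
with $M=\infty$ if $p_0=0$. Our first result shows that finitely many covariances of the increments determine the loss. It also records a quantitative form of their flat loss theorem.

\begin{theorem}[Flat loss from increments]\label{thm:flat}
For all $\theta,\theta'\in\Theta$ and $0\le p\le P$,
\begin{gather}
\|\theta-\theta'\|\le C\max_{0\le h\le H}\|D_h(\theta)-D_h(\theta')\|,\label{eq:ident}\\
c\sum_{i>p}\|A_i\|^2\le L_\theta(p)-L_\theta(P)\le C\sum_{i>p}\|A_i\|^2 .\label{eq:flat}
\end{gather}
In particular, $M>0$.
\end{theorem}

Given an estimate $\hat\theta=(\hat A,\hat\Sigma)\in\Theta$ and a penalty $\lambda>0$, we set
\[
\tL(p)=L_{\hat\theta}(p),\qquad \tilde p=\argmin_{0\le p\le P}\ \tL(p)+\lambda p .
\]
Section~\ref{sec:est} constructs $\hat\theta$ for each row of Table~\ref{tab:rates}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Errors & Number of changes & Rate $r$\\
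\midrule
(U) & $s\le n$ & $r_U=(1+s)/n$\\[3pt]
(I) & $s\le n$ & $r_I=1/n+s^2/n^2$\\[3pt]
(G) & $s\le(1/2-\eta)n$, with $\eta\in(0,1/2)$ fixed & $r_G=1/n+s^2/\{n^2\log^2(e+s/\sqrt n)\}$\\[3pt]
(G) & $s<n/2$ & $r_*=\bigl[\{1+n/(n-2s)^2\}/\log n\bigr]^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Rates under $s$ changes of the mean.}\label{tab:rates}
\end{table}

\begin{theorem}[Consistency of the loss under a changing mean]\label{thm:loss}
Suppose that Assumptions~\ref{asm:stable} and~\ref{asm:errors} hold. In each row of Table~\ref{tab:rates}, uniformly over the process, over $s$ and over $\mu\in\cM_s$,
\[
\|\hat A-A\|^2=O_P(r),\qquad \tL(p_0)-\tL(P)=O_P(r),\qquad \max_{p\le P}|\tL(p)-L_\theta(p)|=O_P(\sqrt r),
\]
except that in row (I) the last bound holds with $r_U$ in place of $r_I$.
\end{theorem}

\begin{corollary}[Consistency of the order]\label{cor:order}
In each row of Table~\ref{tab:rates}, if $\lambda/r\to\infty$, then $\Pr(\tilde p=p_0)\to1$, uniformly over $\mu\in\cM_s$ and over all processes with $M\ge C\lambda$.
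\end{corollary}

Theorem~2 and Corollary~2 of \citet{hs} concern $s=0$. They give the error $o_P(n^{-1/2+\delta})$ for the loss, and consistency for a fixed penalty in the unknown interval $(0,M)$. Condition (U) is an explicit form of the convergence of sample autocovariances on which their proof relies. In Corollary~\ref{cor:order}, the choice $\lambda=\sqrt r$ works for every fixed process in the class as soon as $r\to0$, so $M$ need not be known. For Gaussian errors, the estimator of the last row with $\lambda=(\log n)^{-1/2}$ does not use $s$ either. It is consistent whenever $s\le(n-\sqrt n)/2$.

\section{Estimators of the VAR order}\label{sec:est}

In every row except (I), we form estimates $\hat D_0,\dots,\hat D_H$ and take
\begin{equation}\label{eq:mindist}
\hat\theta\in\argmin_{\theta'\in\Theta}\ \max_{0\le h\le H}\|D_h(\theta')-\hat D_h\| .
\end{equation}
The entries are estimated one at a time. Fix $h,i,j$ and write
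\[
x_t=(\Delta y_{t,i},\Delta y_{t-h,j})^T=m_t+\zeta_t ,
\]
where $m_t$ comes from $\mu$ and $\zeta_t$ from $Z$. Let $S=\Cov(\zeta_t)$. The target is $\gamma_0=S_{12}$.

\subsection{Errors of unknown distribution}

Let $\psi_\tau$ clip each coordinate to $[-\tau,\tau]$. Under (U), we estimate $\gamma_0$ by $\avg\psi_\tau(x_{t,1}x_{t,2})$ with $\tau=\sqrt{n/(1+s)}$.

Under (I), we keep the resulting $\hat\Sigma$ and estimate $A$ again. We use earlier increments as instruments, as \citet{anderson} do for panel data. Let $\mathbf w_t$ stack $\Delta y_{t-2},\dots,\Delta y_{t-H}$. With $\tau$ now a sufficiently large constant, put
\[
\hat F(B)=\avg\ \psi_\tau\Bigl(\Delta y_t-\sum_{i=1}^PB_i\Delta y_{t-i}\Bigr)\psi_\tau(\mathbf w_t)^T,\qquad
\hat A\in\argmin_{B\in\mathcal A}\|\hat F(B)\| .
\]
Clipping causes no bias here, because $\epsilon_t-\epsilon_{t-1}$ is symmetric whatever the distribution of $\epsilon_t$.

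\subsection{Gaussian errors}\label{sec:gauss}

After multiplying the data by a constant that depends only on $\Theta$, we may assume that $\|S\|\le1/100$. For a scalar series $(z_t)$, a frequency $U>0$ and $b=\eta/4$, define
\begin{equation}\label{eq:Q}
Q(v)=\int_b^1e^{vU^2u^2/2}\,\bigl|\avg\cos(Uuz_t)\bigr|\,\frac{2(1-u)}{(1-b)^2}\,du .
\end{equation}
This function increases from $0$ to $\infty$ on $\R$. Our variance estimate $\hat v$ is the solution of $Q(\hat v)=1$. In the third row of Table~\ref{tab:rates}, we take $U^2=\log(e+s/\sqrt n)$, compute $\hat v_\pm$ from the series $x_{t,1}\pm x_{t,2}$, and estimate $\gamma_0$ by $(\hat v_+-\hat v_-)/4$.

\subsection{Gaussian errors with nearly $n/2$ changes}\label{sec:critical}

First apply \eqref{eq:Q} to each coordinate of $x_t$, with $\eta=1/4$ and $U^2=\frac12\log n$. Project the results onto $[0,1/100]$ to obtain $\hat v_1,\hat v_2$. For a candidate value $|\gamma|\le1/100$, put
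\[
S_\gamma=\begin{bmatrix}\hat v_1&\gamma\\ \gamma&\hat v_2\end{bmatrix},\qquad
\tilde S_\gamma=S_\gamma(I+S_\gamma)^{-1},\qquad
\Omega_\gamma=\begin{bmatrix}2&-\gamma\\-\gamma&2\end{bmatrix}.
\]

Now let $U^2=c_0\log n$, where $c_0$ is a small absolute constant fixed in Appendix~\ref{app:critical}, and let $e_\pm=(1,\pm1)^T/\sqrt2$. We examine the pairs near the origin through
\[
\hat\varphi(\xi)=\avg\ e^{-\|x_t\|^2/2}\cos(\xi^Tx_t),\qquad
g_\pm(u;\gamma)=\exp\bigl(u^2e_\pm^T\tilde S_\gamma e_\pm/2\bigr)\,|\hat\varphi(ue_\pm)| .
\]
Call $\gamma$ \emph{admissible} if, for both signs,
\begin{equation}\label{eq:adm}
\int_0^U\bigl(g_\pm(u;\gamma)-2\hat\varphi(0)\bigr)_+\,du\le\hat\varphi(0).
\end{equation}
Define also
\[
\hat\pi(\gamma)=\frac4U\Bigl(\hat\varphi(0)+\min_\pm\int_0^Ug_\pm(u;\gamma)\,du\Bigr),\qquad
T(\gamma)=\avg\ \E_\xi\bigl[\sgn(x_{t,1}+\xi_1)\sgn(x_{t,2}+\xi_2)\bigr],
\]
where $\E_\xi$ integrates over $\xi\sim\mathcal N(0,\Omega_\gamma)$ only. The estimate $\hat\gamma$ minimizes $|T(\gamma)|-\hat\pi(\gamma)$ over admissible $\gamma$. If there is no admissible value, we set $\hat\gamma=0$.

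The statistic $T$ is a smoothed quadrant correlation. At $\gamma=\gamma_0$ the added noise cancels the covariance of $\zeta_t$, so only pairs with two affected entries contribute to its mean. The quantity $\hat\pi(\gamma_0)$ is an upper bound for the fraction of such pairs.

\subsection{Relationship to other criteria}

The self-tuned MIC of \citet{hs} minimizes $\hat L(p)+\lambda_{\mathrm{ST}}p$, where $\hat L(p)$ is the least squares loss and
\[
\lambda_{\mathrm{ST}}=\frac{|\hat L(P)-\hat L(2P)|}{P}\sqrt{\frac n{k^2\log n}} .
\]
Neither this criterion nor the classical ones are consistent under a changing mean.

\begin{proposition}[Inconsistency of least squares criteria]\label{prop:fail}
Fix a process satisfying Assumptions~\ref{asm:stable} and~\ref{asm:errors}, with $0<p_0<P$. Suppose that the means are uniformly bounded, that $n^{-1}\sum_t\|\Delta\mu_t\|\to0$, and that $n^{-1}\sum_t(\mu_t-\bar\mu)(\mu_t-\bar\mu)^T\to V\ne0$. Center the data at their sample mean. With probability tending to one, AIC, BIC and HQ select $P$, and the self-tuned MIC selects $0$.
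\end{proposition}

The hypotheses hold for a single jump at time $\lfloor n/2\rfloor$, and for the switching design described by \citet{hs}. The accuracy of MIC in that experiment therefore cannot persist as $n\to\infty$.

\section{Lower bounds}\label{sec:lower}

A \emph{selector} is any measurable function of the data with values in $\{0,\dots,P\}$. It may depend on $s$. The first three rates in Table~\ref{tab:rates} cannot be improved by any selector.

\begin{theorem}[Smallest detectable margin]\label{thm:lower}
Let $K$ exceed a constant depending on $k$ and $P$. Consider (U) or (I) with $k\ge2$, or (G) with $k\ge1$, and let $r$ be $r_U$, $r_I$ or $r_G$ accordingly. For all $n\ge2$ and $0\le s\le n$, every selector errs with probability at least $1/4$ for some $\mu\in\cM_s$ and some process in the class with $M\ge cr$.
\end{theorem}

\begin{theorem}[Too many changes]\label{thm:half}
Let $P\ge4$ and suppose that $\liminf_n(n-2s_n)/\sqrt{n/\log n}<\infty$. Then no sequence of selectors is consistent, uniformly over $\cM_{s_n}$, for both Gaussian processes in \eqref{eq:alias}. The same holds after $k-1$ independent white noise coordinates are appended.
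\end{theorem}

Say that the order is \emph{selectable} under $s_n$ changes if one sequence of selectors $\hat p_n$ satisfies
\[
\sup_{\mu\in\cM_{s_n}}\Pr(\hat p_n\ne p_0)\to0
\]
for every process that belongs to the class for some $K$. Such a selector knows neither $K$ nor $M$.

\begin{corollary}[Exact conditions for consistency]\label{cor:iff}
\leavevmode
\begin{enumerate}
\item[(a)] Under (G), with $k\ge1$ and $P\ge4$, the order is selectable if and only if $(n-2s_n)/\sqrt{n/\log n}\to\infty$.
\item[(b)] Under (U) or (I), with $k\ge2$ and $P\ge1$, the order is selectable if and only if $s_n/n\to0$.
\end{enumerate}
Both conditions are sufficient for all $k$ and $P$.
\end{corollary}

\section{Discussion}\label{sec:disc}

The flat loss principle remains usable under a very large number of mean changes, provided that the loss is estimated from increments. The number of changes that can be tolerated depends on the errors. Under (U), any $s\to\infty$ raises the smallest detectable margin. Independence makes $O(\sqrt n)$ changes free. Gaussianity moves the limit of consistency from $o(n)$ to nearly $n/2$.

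Several questions remain open. The rate $r_*$ gives the exact condition for consistency, but we do not claim that it is the optimal margin as $s/n\to1/2$. We have not determined the threshold under (G) for $P\le3$, or the optimal rates under (U) and (I) for $k=1$. The Gaussian estimators rely on exact normality. Finally, the constants in Section~\ref{sec:est} were chosen to keep the proofs short, and we have not studied the estimators numerically.

\appendix

\section{Assumptions}\label{app:assumptions}

Let $a(z)=I-\sum_{i=1}^PA_iz^i$.

\begin{assumption}[Stability]\label{asm:stable}
The parameter lies in $\Theta=\mathcal A\times\mathcal S$, where $\mathcal S=\{\Sigma:K^{-1}I\preceq\Sigma\preceq KI\}$ and $\mathcal A$ is the set of $A$ with $\|A\|\le K$ such that $a(z)$ is invertible and $\|a(z)^{-1}\|\le K$ for $|z|\le1$. The process is the causal solution $Z_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j}$, where $a(z)^{-1}=\sum_j\Psi_jz^j$.
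\end{assumption}

Every stable model with nonsingular $\Sigma$ satisfies this for large $K$. The set $\Theta$ is a compact subset of the open set of such models. Hence $\|\Psi_j\|\le Ce^{-cj}$, and the covariance matrix of any finite stretch of $Z$ has eigenvalues in $[c,C]$. Also, the smooth functions $D_h(\theta)$ and $L_\theta(p)$ are Lipschitz on $\Theta$.

\begin{assumption}[Errors]\label{asm:errors}
The errors have mean zero and covariance $\Sigma$, are uncorrelated over time, and satisfy $\E\|\epsilon_t\|^4\le K$. In addition, one of the following holds.
\begin{itemize}
\item[(U)] $\Var\bigl(\sum_{t\in J}Z_{t,i}Z_{t-h,j}\bigr)\le K|J|$ for all $h,i,j$ and all finite intervals $J$.
\item[(I)] The errors are i.i.d.
\item[(G)] The errors are i.i.d.\ Gaussian.
\end{itemize}
\end{assumption}

Condition (I) implies (U) with a larger constant, because the covariances and fourth cumulants of $Z$ are then absolutely summable, uniformly over the class.

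\section{Variance bounds}

Let $V_t$ stack $\Delta Z_t,\dots,\Delta Z_{t-H}$.

\begin{lemma}\label{lem:var}
(a) Under (I), $\Var(\avg f(V_t))\le C\ell^2/n$ for every $\ell$-Lipschitz function $f$.

(b) Under (G), $\Var(\avg f_t(V_t))\le(C/n)\avg\E f_t(V_t)^2$ for all bounded measurable functions $f_t$.
\end{lemma}

\begin{proof}
(a) Replacing $\epsilon_u$, $u\le n$, by an independent copy $\epsilon_u'$ changes the average by at most $(C\ell/n)e^{-c(-u)_+}\|\epsilon_u-\epsilon_u'\|$. The Efron--Stein inequality bounds the variance by the sum of the mean squares of these changes.

(b) The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation \citep{kr}. We have $\Cov(V_t)\succeq cI$ and $\|\Cov(V_t,V_u)\|\le Ce^{-c|t-u|}$. So the correlation of $f_t(V_t)$ and $f_u(V_u)$ is at most $Ce^{-c|t-u|}$ in absolute value. Summing over $t$ and $u$ gives the claim.
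\end{proof}

\section{Proofs}

\subsection{Flat loss from increments}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $X_t$ stack $Z_{t-1},\dots,Z_{t-P}$, and let $W_t$ stack $\Delta Z_{t-2},\dots,\Delta Z_{t-H}$. Since $\Delta Z_t-A\Delta X_t=\epsilon_t-\epsilon_{t-1}$ is uncorrelated with $W_t$,
\begin{equation}\label{eq:iv}
\E(\Delta Z_tW_t^T)=A\,\Xi,\qquad \Xi=\E(\Delta X_tW_t^T).
\end{equation}

We first show that $\Xi$ has full row rank. Suppose that $v^T\Xi=0$, where $v$ has blocks $v_1,\dots,v_P$. Put $\xi_t=v^T\Delta X_t$ and $b_j=\E(\xi_t\Delta Z_{t-j}^T)$, so that $b_j=0$ for $2\le j\le H$. Let $\Phi$ be the $kP\times kP$ companion matrix. For $h\ge0$ we have $\E(Z_tZ_{t-h}^T)=R_1\Phi^hR_2$ with fixed matrices $R_1,R_2$. Hence $b_j=u^T\Phi^{j-P-1}R_2$ for $j\ge P+1$ and some vector $u$. Since $H=P+kP$, the Cayley--Hamilton theorem gives $b_j=0$ for all $j\ge2$.

Thus $\E(\xi_tZ_{t-j}^T)$ is constant in $j\ge2$. It tends to zero as $j\to\infty$, so it vanishes. Now $\xi_t-v_1^T\epsilon_{t-1}$ is a linear combination of $Z_{t-2},\dots,Z_{t-P-1}$ and is uncorrelated with each of them. Therefore $\xi_t=v_1^T\epsilon_{t-1}$. The partial sums of $\xi_t$ telescope and have bounded variance, which forces $v_1=0$. Then $\xi_t=0$, and $v=0$ because $\Cov(\Delta X_t)$ is nonsingular.

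By compactness,
\begin{equation}\label{eq:rank}
\|B\,\Xi\|\ge c\|B\|\qquad\text{for all }B\in\R^{k\times kP}\text{ and }\theta\in\Theta .
\end{equation}
The blocks of both expectations in \eqref{eq:iv} are among $D_0,\dots,D_H$ and their transposes. Subtracting \eqref{eq:iv} for $\theta$ and $\theta'$ and using \eqref{eq:rank} bounds $\|A-A'\|$ as in \eqref{eq:ident}. The bound for $\Sigma$ follows, since $2\Sigma=\Cov(\Delta Z_t-A\Delta X_t)$ is a polynomial in $A$ and $D_0,\dots,D_P$.

Finally, $L_\theta(p)-L_\theta(P)$ is the minimum of $\Tr\{(A-B)\Cov(X_t)(A-B)^T\}$ over all $B$ whose last $P-p$ blocks vanish. The eigenvalues of $\Cov(X_t)$ lie in $[c,C]$, which gives \eqref{eq:flat}.
\end{proof}

\subsection{Consistency of the loss: errors of unknown distribution}

The proof of Theorem~\ref{thm:loss} occupies this subsection and the next two. By \eqref{eq:ident}, the estimator \eqref{eq:mindist} satisfies $\|\hat\theta-\theta\|\le C\max_h\|\hat D_h-D_h\|$. By \eqref{eq:flat} and the Lipschitz property,
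\[
0\le\tL(p_0)-\tL(P)\le C\|\hat A-A\|^2,\qquad |\tL(p)-L_\theta(p)|\le C\|\hat\theta-\theta\| .
\]
It therefore suffices to show that $\gamma_0$, or $A$ in row (I), is estimated with error $O_P(\sqrt r)$.

\begin{proof}[Proof of Theorem~\ref{thm:loss}, row (U)]
Replacing $x_t$ by $\zeta_t$ alters at most $2s$ summands, and so changes the estimate by at most $4\tau s/N$. Removing the clipping then changes it by a quantity whose mean absolute value is at most $\avg\E(\zeta_{t,1}\zeta_{t,2})^2/\tau\le C/\tau$. By (U), the remaining average is $\gamma_0+O_P(n^{-1/2})$. All three errors are $O_P(\sqrt{r_U})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}, row (I)]
Let $F$ be $\hat F$ computed from $Z$ in place of $y$. At most $(H+1)s$ summands differ, so $\sup_B\|\hat F(B)-F(B)\|\le C\tau^2s/n$. The vector $\epsilon_t-\epsilon_{t-1}$ is symmetric and independent of $W_t$, and $\psi_\tau$ is odd. Hence $\E F(A)=0$, and Lemma~\ref{lem:var}(a) gives $F(A)=O_P(\tau n^{-1/2})$.

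If $\|V_t\|\le c\tau$, no clipping occurs at time $t$ for any $B\in\mathcal A$. The $t$th summand of $F(B)-F(A)$ then equals $(A-B)\Delta X_tW_t^T$. In any case, both this matrix and the summand have norm at most $\|B-A\|\|V_t\|^2$. Therefore
\[
\bigl\|F(B)-F(A)-(A-B)\avg\Delta X_tW_t^T\bigr\|\le\frac C\tau\,\|B-A\|\avg\|V_t\|^3 .
\]
By (U), $\avg\Delta X_tW_t^T=\Xi+o_P(1)$. Also $\avg\|V_t\|^3\le C+o_P(1)$, uniformly over the class. To see this, truncate $\|V_t\|$ at $n^{1/8}$. The truncated average has variance $O(n^{-1/2})$ by Lemma~\ref{lem:var}(a), and the remainder has mean $O(n^{-1/8})$.

Fix $\tau$ large enough. By \eqref{eq:rank}, with probability tending to one, $\|F(B)-F(A)\|\ge c\|B-A\|$ for all $B\in\mathcal A$. Since $\|\hat F(\hat A)\|\le\|\hat F(A)\|$, on this event
\[
c\|\hat A-A\|\le2\|F(A)\|+Cs/n=O_P(\sqrt{r_I}).\qedhere
\]
\end{proof}

\subsection{Consistency of the loss: Gaussian errors}

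\begin{lemma}\label{lem:scalar}
Assume (G). Let $z_t$ be the sum of a nonrandom number $d_t$ and a fixed linear function of $V_t$ with variance $v\le1$. Suppose that the fraction $q$ of nonzero $d_t$ is at most $1-\eta$, and that $e^{U^2}=o(n)$. Then
\[
|\hat v-v|=O_P\bigl((q+e^{U^2/2}n^{-1/2})/U^2\bigr).
\]
Moreover, $|\hat v-v|\le C_\eta/U^2$ with probability tending to one, where $C_\eta$ depends only on $\eta$.
\end{lemma}

\begin{proof}
Let $\varpi$ be the probability measure on $[b,1]$ with density $2(1-u)/(1-b)^2$. The Fej\'er kernel is nonnegative:
\begin{equation}\label{eq:fejer}
\int_0^1(1-u)\cos(ux)\,du\ge0\qquad(x\in\R).
\end{equation}
Hence $\int\cos(ux)\,d\varpi(u)\ge-2b/(1-b)^2\ge-\eta$ for all $x$. The number $\bar Q=\int|\avg\cos(Uud_t)|\,d\varpi(u)$ therefore satisfies
\[
1\ge\bar Q\ge1-q(1+\eta)\ge\max(\eta^2,\,1-2q).
\]
We have $\E\cos(uz_t)=e^{-vu^2/2}\cos(ud_t)$, so Lemma~\ref{lem:var}(b) gives $\E|Q(v)-\bar Q|\le Ce^{U^2/2}n^{-1/2}\to0$. Thus $Q(v)\in[\eta^2/2,2]$ with probability tending to one, and $\log Q(v)=O_P(q+e^{U^2/2}n^{-1/2})$. The derivative of $\log Q$ is everywhere at least $b^2U^2/2$, so $|\hat v-v|\le2|\log Q(v)|/(bU)^2$.
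\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}, third row]
Apply Lemma~\ref{lem:scalar} to $x_{t,1}\pm x_{t,2}$. Here $q\le2s/N$, which is at most $1-\eta$ for large $n$. Also $U\ge1$, $e^{U^2}\le e+\sqrt n$, and $e^{U^2/2}n^{-1/2}\le en^{-1/2}+s/n$. The error is therefore $O_P(\sqrt{r_G})$.
\end{proof}

\subsection{Consistency of the loss: nearly $n/2$ changes}\label{app:critical}

\begin{proof}[Proof of Theorem~\ref{thm:loss}, last row]
We may assume that $n-2s\ge\sqrt{n/\log n}$, since otherwise $r_*\ge1$ and there is nothing to prove. For large $n$, \eqref{eq:count} then gives
\begin{equation}\label{eq:pi}
\pi_2\le\pi_0,\qquad \pi_0\ge\frac{n-2s}{2n}\ge\frac1{2\sqrt{n\log n}} .
\end{equation}
Each coordinate of $m_t$ is nonzero for a fraction at most $3/4$ of the times. By Lemma~\ref{lem:scalar}, there is an absolute constant $C_0\ge1$ such that, with probability tending to one,
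\begin{equation}\label{eq:diag}
\|S_{\gamma_0}-S\|\le C_0/\log n .
\end{equation}
We take $c_0=1/(20C_0)$.

\emph{Step 1: the characteristic function near the origin.} Put $\tilde S=S(I+S)^{-1}$ and
\[
w_t=\E e^{-\|x_t\|^2/2}=\det(I+S)^{-1/2}\exp\{-m_t^T(I+S)^{-1}m_t/2\},\qquad \bar w=\avg w_t .
\]
Completing the square gives
\[
\E\hat\varphi(\xi)=e^{-\xi^T\tilde S\xi/2}G(\xi),\qquad G(\xi)=\avg w_t\cos\{\xi^T(I+S)^{-1}m_t\}.
\]
Clearly $|G|\le\bar w$. When $m_t=0$ we have $w_t\ge0.99$. So $\bar w\ge0.99\pi_0$, and \eqref{eq:fejer} gives
\begin{equation}\label{eq:atom}
\int_0^U|G(ue_\pm)|\,du\ge\int_0^U(1-u/U)\,G(ue_\pm)\,du\ge U\pi_0/3 .
\end{equation}

By Lemma~\ref{lem:var}(b) and \eqref{eq:pi}, the standard deviation of $\hat\varphi(\xi)$ is at most $C\sqrt{\bar w/n}\le C\bar wn^{-1/5}$ for every $\xi$. Also $Ue^{U^2/2}\le e^{U^2}\le n^{1/20}$. By Markov's inequality, with probability tending to one,
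\begin{equation}\label{eq:noise}
|\hat\varphi(0)-\bar w|\le\frac{\bar w}{10},\qquad \int_0^Ue^{u^2/2}\,|\hat\varphi(ue_\pm)-\E\hat\varphi(ue_\pm)|\,du\le\frac{\bar w}{10}.
\end{equation}
From now on we work on the event where \eqref{eq:diag} and \eqref{eq:noise} hold. Put $\kappa_\pm(\gamma)=e_\pm^T(\tilde S_\gamma-\tilde S)e_\pm$. Simultaneously for all $\gamma$,
\begin{equation}\label{eq:g}
\int_0^U\Bigl|g_\pm(u;\gamma)-e^{\kappa_\pm(\gamma)u^2/2}|G(ue_\pm)|\Bigr|\,du\le\frac{\bar w}{10}.
\end{equation}
Furthermore, $\tilde S_\gamma-\tilde S=(I+S)^{-1}(S_\gamma-S)(I+S_\gamma)^{-1}$, and $\|S\|,\|S_\gamma\|\le1/50$. Hence
\begin{equation}\label{eq:kappa}
\bigl|\kappa_\pm(\gamma)-e_\pm^T(S_\gamma-S)e_\pm\bigr|\le\|S_\gamma-S\|/10 .
\end{equation}

\emph{Step 2: the true value.} By \eqref{eq:diag} and \eqref{eq:kappa}, $|\kappa_\pm(\gamma_0)|U^2\le1/10$. At $\gamma_0$, the exponential factor in \eqref{eq:g} therefore lies in $[0.9,1.1]$. Since $|G|\le\bar w$ and $\hat\varphi(0)\ge0.9\bar w$, the value $\gamma_0$ is admissible. Combining \eqref{eq:atom} and \eqref{eq:g} also gives
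\begin{equation}\label{eq:true}
\hat\pi(\gamma_0)\ge\pi_0\ge\pi_2 .
\end{equation}

\emph{Step 3: the sign statistic.} The mean of the $t$th summand of $T(\gamma)$ is $\E[\sgn(m_{t,1}+\xi_1)\sgn(m_{t,2}+\xi_2)]$, where now $\xi\sim\mathcal N(0,S+\Omega_\gamma)$. At $\gamma_0$ the coordinates of $\xi$ are independent. This mean then vanishes unless both coordinates of $m_t$ are nonzero, so $|\E T(\gamma_0)|\le\pi_2$.

The derivative of a bivariate normal distribution function with respect to the covariance is the density \citep{plackett}. The derivative in $\gamma$ of the mean above is thus $-4$ times the $\mathcal N(0,S+\Omega_\gamma)$ density at $m_t$. Since $I+S\preceq S+\Omega_\gamma\preceq3I$, this density is at least $cw_t$. Consequently
\[
|\E T(\gamma)|\ge c\bar w|\gamma-\gamma_0|-\pi_2 .
\]
Let $\nu=\sup_\gamma|T(\gamma)-\E T(\gamma)|$. Then $\nu\le|T(0)-\E T(0)|+\int|T'(\gamma)-\E T'(\gamma)|\,d\gamma$. The summands of $T$ and $T'$ are bounded, so $\E\nu\le Cn^{-1/2}$ by Lemma~\ref{lem:var}(b). By the definition of $\hat\gamma$ and \eqref{eq:true},
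\[
|T(\hat\gamma)|-\hat\pi(\hat\gamma)\le|T(\gamma_0)|-\hat\pi(\gamma_0)\le\nu .
\]
With $\delta=|\hat\gamma-\gamma_0|\le1$, it follows that
\begin{equation}\label{eq:basic}
c\bar w\delta\le\pi_2+\hat\pi(\hat\gamma)+2\nu .
\end{equation}

\emph{Step 4: a wrong admissible value.} If $\delta\le10C_0/\log n$, the required bound holds. Suppose otherwise. By \eqref{eq:diag}, $e_\pm^T(S_{\hat\gamma}-S)e_\pm$ is within $\delta/10$ of $\pm(\hat\gamma-\gamma_0)$, and $\|S_{\hat\gamma}-S\|\le2\delta$. By \eqref{eq:kappa}, one of $\kappa_\pm(\hat\gamma)$ is at least $\delta/2$ and the other is at most $-\delta/2$.

For the sign with $\kappa_\pm(\hat\gamma)\ge\delta/2$, we use \eqref{eq:atom}, \eqref{eq:g} and the admissibility condition \eqref{eq:adm}:
\[
\frac{U\pi_0}3\le\int_0^Ue^{-\delta u^2/4}g_\pm(u;\hat\gamma)\,du+\frac{\bar w}{10}
\le2\hat\varphi(0)\int_0^\infty e^{-\delta u^2/4}\,du+\hat\varphi(0)+\frac{\bar w}{10}\le\frac{C\bar w}{\sqrt\delta}.
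\]
For the other sign, \eqref{eq:g} and $|G|\le\bar w$ give $\int_0^Ug_\pm(u;\hat\gamma)\,du\le C\bar w/\sqrt\delta$. Therefore
\[
\pi_2\le\pi_0\le\frac{C\bar w}{U\sqrt\delta},\qquad \hat\pi(\hat\gamma)\le\frac{C\bar w}{U\sqrt\delta}.
\]
Insert these bounds in \eqref{eq:basic} and divide by $\bar w$. In the term $\nu/\bar w$, use $1/\bar w\le C/(U\sqrt\delta\,\pi_0)$. With \eqref{eq:pi}, we obtain
\[
\delta^{3/2}\le\frac CU\Bigl(1+\frac\nu{\pi_0}\Bigr)=O_P\Bigl(\frac{1+\sqrt n/(n-2s)}{\sqrt{\log n}}\Bigr).
\]
This says that $\delta^2=O_P(r_*)$.
\end{proof}

\subsection{The penalized loss recovers the order}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
By Theorem~\ref{thm:loss}, $d=\|\hat A-A\|^2=o_P(\lambda)$. For $p>p_0$ we have $\tL(p_0)-\tL(p)\le Cd$, which is less than $\lambda$ with probability tending to one. For $p<p_0$, apply \eqref{eq:flat} to $\hat\theta$ and then to $\theta$:
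\[
\tL(p)-\tL(p_0)\ge c\sum_{i>p}\|A_i\|^2-Cd\ge c'(p_0-p)M-Cd .
\]
If $M\ge2\lambda/c'$ and $Cd<\lambda$, this exceeds $\lambda(p_0-p)$. So $p_0$ is the unique minimizer.
\end{proof}

\subsection{Least squares criteria}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
The sample mean of $Z$, and the averaged cross products of $Z$ with the bounded means, have variance $O(1/n)$. So the centered sample autocovariance of $y$ at each fixed lag $h$ converges in probability to $\E(Z_tZ_{t-h}^T)+V$. These are the autocovariances of $Y_t=Z_t+V^{1/2}\xi$, where $\xi$ is centered, has identity covariance and is independent of $Z$. The residual covariance at order $p$ thus converges to the error covariance $\Sigma_p$ of the best linear predictor of $Y_t$ from $p$ lags.

We have $Y_t-\sum_{i\le p_0}A_iY_{t-i}=a(1)V^{1/2}\xi+\epsilon_t$. The error covariance of the best linear predictor of $\xi$ from $p$ consecutive values has the form $(I+V^{1/2}J_pV^{1/2})^{-1}$, with $J_p\succeq0$. For $p\ge p_0$, one more value amounts to observing $a(1)V^{1/2}\xi+\epsilon_t$. Hence
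\[
\Sigma_p=\Sigma+a(1)V^{1/2}(I+V^{1/2}J_pV^{1/2})^{-1}V^{1/2}a(1)^T,\qquad J_{p+1}=J_p+a(1)^T\Sigma^{-1}a(1).
\]
As $a(1)$ is invertible and $V\ne0$, the matrix $\Sigma_p-\Sigma_{p+1}$ is positive semidefinite and nonzero. So $\Tr\Sigma_p$ and $\log\det\Sigma_p$, which never increase, decrease strictly for $p\ge p_0$. The penalties of AIC, BIC and HQ tend to zero, so these criteria select $P$. Finally, $\hat L(P)-\hat L(2P)$ has a positive limit. Thus $\lambda_{\mathrm{ST}}\to\infty$ in probability, and the self-tuned MIC selects $0$.
\end{proof}

\subsection{Smallest detectable margin}\label{app:lower}

We use three standard facts about testing two distributions \citep[Chapter~2]{tsybakov}. The two error probabilities sum to at least $1-\mathrm{TV}$. We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. We also have $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

The next lemma is a version of the lower bound construction for a variance under sparse mean shifts; compare \citet{comminges} and \citet{kotekal}. We prove it by the moment matching method of \citet{lepski} and \citet{cailow}.

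\begin{lemma}\label{lem:match}
Let $d\ge2$ be an integer, let $v>0$, and suppose that $q=3dv\le1/2$. There are probability measures $G_0,G_1$ on $\R$, each with mass at least $1-q$ at zero, such that
\[
\chi^2\bigl(\mathcal N(0,1-v)*G_0\,\big\|\,\mathcal N(0,1)*G_1\bigr)\le20q^22^{-d}.
\]
\end{lemma}

\begin{proof}
Let $B^2=d/(2e)$. A polynomial $f$ of degree at most $d$ satisfies $|f^{(j)}(0)|\le(d/B)^j\sup_{[-B,B]}|f|$, by V.~Markov's inequality for coefficients \citep{rivlin}. On these polynomials, the functional
\[
\ell(f)=\sum_{j\ge1}(-v/2)^jf^{(2j)}(0)/j!
\]
therefore has norm at most $\exp(edv)-1\le2q$. It vanishes on constants. By the Hahn--Banach and Riesz theorems, $(1-q)\ell$ is represented by a signed measure on $[-B,B]$ with total mass zero and total variation at most $2q$. Write this measure as $q(\nu_1-\nu_0)$, with $\nu_0,\nu_1$ probability measures on $[-B,B]$. Put
\[
G_0=(1-q)\delta_0+q\,\mathcal N(0,v)*\nu_0,\qquad G_1=(1-q)\delta_0+q\nu_1 .
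\]
Under the two mixtures, the means of the $j$th monic Hermite polynomial differ by $b_j=(1-q)\ell(x^j)+q\int x^j\,d(\nu_0-\nu_1)$. This is zero for $j\le d$. For $j>d$ we have $\ell(x^j)^2/j!\le v^j\le q^22^{-j}$ and $B^{2j}/j!\le2^{-j}$. The density of the second mixture is at least half the standard normal density. Parseval's identity now gives
\[
\chi^2\le2\sum_{j>d}b_j^2/j!\le20q^22^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we give two processes, of orders $0$ and $1$, each with an independent random mean. The two laws of the data will satisfy $\mathrm{TV}\le1/4$, and each mean will have at most $s/8$ changes in expectation. Each mean then lies in $\cM_s$ with probability at least $7/8$. So the two worst-case error probabilities over $\cM_s$ sum to at least $1/2$.

It suffices to treat the two terms of each rate separately. Coordinates not mentioned are independent standard Gaussian white noise with zero mean. Below, $c_1$ is a sufficiently small constant.

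\emph{The term $1/n$.} Take $\mu=0$. Compare standard Gaussian white noise with the Gaussian AR(1) process whose autocovariances are $\delta^{|h|}$, where $\delta=c_1/\sqrt n$. Then $M=\delta^2$ and $\mathrm{KL}=-\frac{n-1}2\log(1-\delta^2)\le c_1^2$. Both processes lie in all three classes. From now on, $s\ge1$.

\emph{Class (U).} Let $q=c_1s/n$. Take i.i.d.\ pairs
\[
(y_{t-1,1},y_{t,2})=g_t+q^{-1/4}b_t\,(1,1),
\]
where $g_t\sim\mathcal N(0,I_2)$ and, independently, $b_t=\pm1$ with probability $q/2$ each and $b_t=0$ otherwise. This series is Gaussian white noise plus a mean with at most $Cnq$ changes in expectation. It is also a zero-mean VAR(1) process. Indeed, with $\delta=\sqrt q/(1+\sqrt q)$, the errors $(y_{t,1},\,y_{t,2}-\delta y_{t-1,1})$ are uncorrelated over time. The series is $1$-dependent with bounded fourth moments, so (U) holds. Its margin is $q/(1+\sqrt q)\ge q/2$, and $\mathrm{TV}=0$.

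\emph{Class (I).} Let $\epsilon_{t,1}$ have the Laplace characteristic function $1/(1+u^2)$. Independently, let $\epsilon_{t,2}$ have density proportional to $\{\sin(x/6)/x\}^6$. This law has a finite fourth moment, and its characteristic function $\varphi$ vanishes outside $[-1,1]$. Put
\[
Z_{t,1}=\epsilon_{t,1},\qquad Z_{t,2}=\delta Z_{t-1,1}+\epsilon_{t,2}.
\]
The order is $0$ for $\delta=0$. For $\delta=c_1s/n$ the order is $1$ and $M=2\delta^2$. The pairs $(Z_{t-1,1},Z_{t,2})$ are i.i.d. Their law $F_\delta$ has characteristic function $\varphi(v)/\{1+(u+\delta v)^2\}$.

Let $\chi$ be smooth, even, compactly supported and equal to $1$ on $[-1,1]$. Each of $u/(1+u^2)$, $1/(1+u^2)$, $v\chi(v)$ and $v^2\chi(v)$ is the Fourier transform of an integrable function. Hence the real even function
\[
\chi(v)\,\frac{2\delta uv+\delta^2v^2}{1+u^2}
\]
is the Fourier transform of a real signed measure $\nu$ on $\R^2$, with total mass zero and total variation $q\le C\delta<1$. Comparing characteristic functions shows that $F_0=F_\delta*(\delta_0+\nu)$, where $\delta_0$ is the point mass at zero. Define
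\[
G_0=(1-q)\sum_{j\ge0}|\nu|^{*j},\qquad G_1=(\delta_0+\nu)*G_0 .
\]
Both have total mass one, and $G_1\ge(\delta_0-|\nu|)*G_0=(1-q)\delta_0$. So both are probability measures with mass at least $1-q$ at zero, and $F_0*G_0=F_\delta*G_1$. Draw the pairs $(\mu_{t-1,1},\mu_{t,2})$ independently from $G_0$ for the first process, and from $G_1$ for the second. Then $\mathrm{TV}=0$, and the expected number of changes is at most $Cn\delta\le s/8$.

\emph{Class (G).} Let $d=\lceil3\log(e+s/\sqrt n)\rceil$ and $\delta=c_1s/(nd)$. Let $Z$ be the Gaussian AR(1) process with autocovariances $\delta^{|h|}$, so that $M=\delta^2$. Its spectral density $f=1+2\sum_{h\ge1}\delta^h\cos h\omega$ exceeds $4/9$, and hence exceeds $\sum_{h\ge1}10^{-h}(2+2\cos h\omega)$. We can therefore write
\[
Z_t=Z_t^\circ+\sum_{h\ge1}10^{-h/2}(\xi_{t,h}+\xi_{t-h,h}),
\]
where the $\xi_{t,h}$ are i.i.d.\ standard normal and $Z^\circ$ is an independent stationary Gaussian process. Now lower the variance of each $\xi_{t,h}$ to $1-v_h$, where $v_h=(10\delta)^h$. The spectral density becomes the constant $1-2\delta/(1-\delta)$, so this second process has order $0$.

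Apply Lemma~\ref{lem:match} with $v=v_h$ and $q_h=3dv_h$. Add to each $\xi_{t,h}$ an independent shift, drawn from the corresponding $G_1$ for the AR(1) process and from $G_0$ for the white noise. These shifts make up the mean. For each $h$, at most $2n$ of the $\xi_{t,h}$ enter the sample, and a nonzero shift causes at most four changes. The expected number of changes is thus at most $8n\sum_hq_h\le Cc_1s$. By data processing,
\[
\mathrm{KL}\le2n\sum_h20q_h^22^{-d}\le Cc_1^2\,(s^2/n)\,2^{-d}\le Cc_1^2 .
\]
Both requirements hold for small $c_1$.
\end{proof}

\subsection{Too many changes}

The mean in the next proof is a random walk rounded to a fine lattice. Rounding makes the walk stand still slightly more often than never, and Gaussian noise hides the rounding. The latter fact is the smoothing property of Gaussian measures on lattices \citep{regev}, which we verify directly.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
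Pass to a subsequence on which $n-2s_n\le C_1\sqrt{n/\log n}$. Let $J=\lceil n/2\rceil$. We construct $2J$ observations and discard the last if $n$ is odd. For $x\in\R^J$, write $\mathsf Dx=(x_1,x_1,\dots,x_J,x_J)$. Let $R=(R_1,\dots,R_J)$ be the partial sums of independent $\mathcal N(0,\beta^2)$ variables, where $\beta=\sqrt n/B$ and $B$ is a large constant.

\emph{Step 1: without rounding.} Let $y=\mathsf DR+Z$. The data are equivalent to the even increments $\Delta y_{2j}=\Delta Z_{2j}$ together with the vector $(y_1,\Delta y_3,\dots,\Delta y_{2J-1})$. This vector equals $(Z_1,\Delta Z_3,\dots,\Delta Z_{2J-1})$ plus independent $\mathcal N(0,\beta^2I)$ noise. By Section~\ref{sec:idea}, the even increments have the same law under $f_0$ and $f_1$. Couple the two processes so that their even increments coincide. By convexity of the divergence, the two laws of $y$ satisfy
\begin{equation}\label{eq:kl}
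\mathrm{KL}\le Cn/\beta^2=CB^2 .
\end{equation}

\emph{Step 2: rounding is invisible.} Put $\sigma^2=1/18$ and $\alpha=\sigma/\sqrt{\log n}$. Let $R^\sharp$ be the point of $\alpha\mathbb Z^J$ nearest to $R$. Let $g\sim\mathcal N(0,\sigma^2I_J)$, and let $u$ be uniform on $[-\alpha/2,\alpha/2]^J$, with $R,g,u$ independent. Write $\phi_R$ and $\phi_g$ for the densities of $R$ and $g$. At a point $z$, the densities of $R^\sharp+g$ and $R+u+g$ are
\[
\E_u\ \alpha^J\sum_{x\in\alpha\mathbb Z^J}\phi_R(x-u)\phi_g(z-x)
\qquad\text{and}\qquad
\E_u\int\phi_R(x-u)\phi_g(z-x)\,dx .
\]
For large $n$, $\Cov(R)\succeq\beta^2I/4\succeq\sigma^2I$. As a function of $x$, the integrand is therefore proportional to a Gaussian density with covariance at least $\sigma^2I/2$. By Poisson summation, for all $z$ and $u$, the ratio of the Riemann sum to the integral differs from $1$ by at most
\[
\sum_{l\in\mathbb Z^J\setminus\{0\}}\exp(-\pi^2\sigma^2\|l\|^2/\alpha^2)\le(1+3n^{-9})^J-1\to0 .
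\]
So $R^\sharp+g$ and $R+u+g$ are at total variation distance $o(1)$.

Both spectral densities in \eqref{eq:alias} are at least $1/9$, and $\Cov(\mathsf Dg)\preceq I/9$. Under either model, $Z$ can thus be written as $\mathsf Dg$ plus an independent Gaussian vector. Hence $\mathsf DR^\sharp+Z$ and $\mathsf D(R+u)+Z$ are at total variation distance $o(1)$. Adding $\mathsf Du$ does not increase the divergence in \eqref{eq:kl}. With the mean $\mu=\mathsf DR^\sharp$, the two error probabilities of any selector therefore sum to at least $\frac12e^{-CB^2}-o(1)$.

\emph{Step 3: the number of changes.} Given $R_1,\dots,R_{j-1}$, we have $R_j^\sharp=R_{j-1}^\sharp$ with probability at least $\alpha/(3\beta)$ for large $n$. The number of such $j$ thus dominates a binomial variable with mean $(1+o(1))(\sigma B/6)\sqrt{n/\log n}$. With probability tending to one, $\mu$ has at most
\[
n/2-(\sigma B/7)\sqrt{n/\log n}
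\]
changes. This is at most $s_n$ when $B$ is large in terms of $C_1$. So $\Pr(\mu\in\cM_{s_n})\to1$, and the lower bound of Step~2 also holds for the worst-case errors over $\cM_{s_n}$. Appending independent white noise coordinates changes nothing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
For sufficiency, take $r=r_*$ in (a) and $r=r_U$ in (b). In both cases $r\to0$. Fix $K$ and put $\lambda=\sqrt r$. By Corollary~\ref{cor:order}, the error probability tends to zero uniformly over $\cM_{s_n}$ and over the processes with constant $K$ and $M\ge1/K$. These classes increase with $K$, and their union contains every process under consideration. The selector built for $K=K_n$, with $K_n\to\infty$ slowly enough, is then consistent for each process.

Necessity in (a) is Theorem~\ref{thm:half}. For (b), suppose that $s_n\ge\varepsilon n$ along a subsequence. Use the construction for class (I) in Appendix~\ref{app:lower} with the fixed value $\delta=c_1\varepsilon$. It gives two fixed processes of different orders, both in (I) and hence in (U). Along the subsequence, every selector has worst-case error at least $1/4$ for one of them.
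\end{proof}

\end{document}
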